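# How Conservative Is the Worst-Case Delay? Bounds on the Benefit of AoI Forecasts in Robust Constrained Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust controller that receives data over a network can be designed for a constant worst-case delay, or it can exploit a forecast of the time-varying age of information (AoI). This paper bounds the factor by which a perfect forecast can enlarge the uncertainty for which the constraints are guaranteed at all times. The plant is linear and time-invariant, the constraint polytope is bounded and symmetric, and the uncertainty set is convex and symmetric. Controllers may be nonlinear. For plant order $n$, uncertainty dimension $p$ and peak age $D$, the factor is at most $23\sqrt p\,n(3+\lceil\log_2D\rceil)^2$, even if the peak occurs only once. It is also at most $1/f$, where $f$ is the upper frequency of the peak. For every AoI trajectory, the supremum over all plants is exactly $1/f$. For scalar uncertainty, fixed $D$ and peaks at least $n$ steps apart, the supremum over plants of order $n$ is $\Theta(n)$.

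## I. Introduction

Local controllers in a cyber-physical system often learn about their neighbors only through a wireless network, and they must satisfy hard constraints with outdated data. The usual remedy is to treat all data as if it had the largest possible age. Hahn, Schoeffauer, Wunder and Stursberg [1] argue that this is wasteful, because large ages are rare. Their network controller supplies AoI forecasts, to which robust predictive controllers adapt their disturbance feedback. They demonstrate a benefit in simulation and remark that it is hard to quantify in general.

This paper asks how large the benefit can be. In particular, if the worst case becomes arbitrarily rare, can the worst-case design become arbitrarily conservative?

For quadratic criteria without constraints, closely related questions are settled. Mirkin [2], and Antunes and Hespanha [3, Thm. 3], show that the optimal $H_\infty$ performance under irregular sampling depends only on the longest sampling interval. Average quadratic costs depend instead on the distribution of the intervals [3], [4]. Controllers for given families of loss patterns can be computed, with [5] or without [6] polytopic constraints, but these methods treat one plant at a time.

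Robust constraint satisfaction is a peak-to-peak problem, and no counterpart of the $H_\infty$ result appears to be known for it. The comparison of peak and energy gains by Boyd and Doyle [7] does not supply one. It concerns time-invariant systems of known order, whereas a forecast-based loop is time-varying and possibly nonlinear.

This paper provides such a counterpart for linear time-invariant plants with symmetric constraints and uncertainty sets. Exact dependence on the peak age alone is false in this setting. It does hold up to a factor that is linear in the plant order and polylogarithmic in the peak age, for fixed uncertainty dimension. The linear dependence on the order cannot be improved. The factor does not depend on the poles, on the conditioning of the plant, or on the number of constraints. Thus a controller that survives a *single* announced outage can be converted into one that survives a *permanent* delay of the same size, at a bounded loss.

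Several tools are borrowed. Averaging over time-shifts follows Shamma and Dahleh [8]. Recovering a linear feedback from second moments is the usual change of variables of LMI synthesis [9]. Estimating $\ell_1$ norms through dilated Blaschke products comes from work on Schäffer's matrix inequality [10], [11]. Here these estimates are applied successively on about $\log_2D$ time scales.

Section II states the problem. Section III derives the bound that depends only on the network. Section IV derives the bound in terms of the plant order and examines the sharpness of both bounds. Section V treats the vehicle platoon of [1].

## II. Set-Up and Notation

*Set-up.* Consider one subsystem with one neighbor. Several neighbors are treated in Corollary 11. In deviations from a constant operating point, the local model is
$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad z_k=Cx_k+Fu_k,\qquad x_0=0, \tag{1}$$
with $x_k\in\mathbb R^n$. The signal $w_k\in\mathcal W\subset\mathbb R^p$ is the deviation of the neighbor from its announced input. The state and input constraints are collected in $\|z_k\|_\infty\le1$.

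**Assumption 1.** The set $\mathcal W=-\mathcal W$ is compact and convex with nonempty interior. The constraint polytope is bounded, i.e., $[C\ F]$ has full column rank.

**Definition 2.** An *AoI trajectory* is a bounded integer sequence $a$ with $a_0=1$ and $1\le a_{k+1}\le a_k+1$. Its *peak* is $D=\max_ka_k$. A *controller for $a$* is any sequence of maps $u_k=\pi_k(w_0,\dots,w_{k-a_k})$. A *worst-case controller* is any sequence of maps $u_k=\pi_k(w_0,\dots,w_{k-D})$. Maps without arguments are constants. The cost of a controller is
$$J(\pi)=\sup_{w_0,w_1,\ldots\in\mathcal W}\ \sup_{k\ge0}\|z_k\|_\infty .$$
The infima of $J$ over the two classes are $\gamma(a)$ and $\gamma_D$. If $0<\gamma(a)<\infty$, the *forecast gain* is $\gamma_D/\gamma(a)$.

By scaling, $1/\gamma(a)$ and $1/\gamma_D$ are the largest multiples of $\mathcal W$ for which the constraints can be guaranteed. Clearly $\gamma(a)\le\gamma_D$. A controller for $a$ may be tailored to the entire trajectory, so it has an exact forecast of infinite length. Upper bounds on the gain therefore also cover every weaker forecast.

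**Lemma 3.** Fix one of the two classes. Suppose that, for all large $T$, some controller guarantees $\|z_k\|_\infty\le c_T$ for $k\le T$, and that $c_T\to c<\infty$. Then some odd controller has cost at most $c$. In particular, a finite infimum is attained by an odd controller.

*Proof.* Set the inputs of the $T$-th controller to zero after time $T$. By Assumption 1, all inputs then lie in a common ball. Tychonoff's theorem gives a pointwise convergent subnet. Each $z_k$ depends continuously on finitely many inputs, so the limit $\pi$ has cost at most $c$. By linearity and symmetry, so does $(\pi(w)-\pi(-w))/2$. ∎

An odd controller applies zero input as long as all deviations known to it are zero.

*Notation.* A sequence $(y_t)_{t\ge0}$ is identified with $y(\lambda)=\sum_t y_t\lambda^t$, so products are convolutions. With $|\cdot|$ the Euclidean norm, let
$$\|y\|_1=\sum_t|y_t|,\qquad \|y\|_\infty=\sup_t|y_t|,\qquad \|y\|_{(R)}^2=\sum_tR^{2t}|y_t|^2 .$$
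The last quantity is the mean of $|y(\lambda)|^2$ over $|\lambda|=R$. The Cauchy–Schwarz inequality gives
$$\|y\|_1\le\rho^{-1/2}\|y\|_{(R)}\qquad\text{for } R=(1-\rho)^{-1/2},\quad 0<\rho<1. \tag{2}$$
The *head* $[y]$ keeps the coefficients with $t<D$ and sets the others to zero. The $i$-th unit vector is $e_i$. The support function $h(c)=\max_{w\in\mathcal W}c^\top w$ is a norm.

## III. Communication Network

Since $k-a_k$ is nondecreasing, the deviation $w_t$ is known from the time
$$\tau(t)=\min\{k:k-a_k\ge t\}\in\{t+1,\dots,t+D\}$$
onwards. It suffers the full delay, $\tau(t)=t+D$, exactly if $t$ belongs to
$$\mathcal S=\{t\ge0:a_{t+D-1}=D\}.$$
Because $a_k\le k+1$, the set $\mathcal S$ is a translate of the set of all times at which the peak is attained. In particular, it is nonempty.

Let $N(L)$ be the largest number of such times among $L$ consecutive steps. The function $N$ is subadditive, so the *upper frequency* of the peak,
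$$f=\lim_{L\to\infty}N(L)/L,$$
exists. It limits the gain for every plant.

**Theorem 4.** If Assumption 1 holds and $f>0$, then $\gamma_D\le\gamma(a)/f$.

*Proof.* Let $\gamma(a)<\infty$, and let $\pi$ be an optimal odd controller for $a$. For large $T$, put $L=T^2$ and $m=N(L)-T>0$. Choose an interval $I$ of $L$ nonnegative integers that contains $N(L)$ points of $\mathcal S$. For $0\le t\le T$, the number
$$m_t=\#\{s\in I:t+s\in\mathcal S\}$$
is at least $m$.

Given $w$, define for each $s\in I$ a sequence $w^s$ by
$$w^s_{t+s}=\frac m{m_t}\,w_t\qquad\text{if } 0\le t\le T \text{ and } t+s\in\mathcal S,$$
and by zero at all other times. It takes values in $\mathcal W$, and $\frac1m\sum_{s\in I}w^s_{t+s}=w_t$ for $t\le T$.

Let $(x^s,u^s,z^s)$ be the closed-loop trajectory of $\pi$ under $w^s$. Since $\pi$ is odd, $x^s_s=0$. Every nonzero entry of $w^s$ suffers the full delay, so $u^s_{k+s}$ depends only on $w_0,\dots,w_{k-D}$. Hence
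$$u_k=\frac1m\sum_{s\in I}u^s_{k+s}$$
is a worst-case controller. For $k\le T$, superposition gives $z_k=\frac1m\sum_sz^s_{k+s}$, and thus $\|z_k\|_\infty\le\gamma(a)L/m$. As $T\to\infty$, $L/m\to1/f$, and Lemma 3 applies. ∎

Long bursts of maximal age therefore leave no room for a gain: if their lengths are unbounded, then $f=1$. For rare and isolated peaks, Theorem 4 says little. That case is treated next.

## IV. Distributed Control System

In this section up to Theorem 8, let $\gamma=\gamma(a)<\infty$, and let $\pi$ be an optimal odd controller for $a$.

A single peak shows that a late deviation can be answered with *bounded* outputs. Under a permanent delay, such answers are started in every step and accumulate. They must therefore be made *summable*.

**Definition 5.** A *response* with *drive* $\varphi$, a real scalar sequence, consists of matrices $X_t,U_t,Z_t$ with $p$ columns such that
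$$X_0=0,\quad X_{t+1}=AX_t+BU_t+\varphi_tE,\quad Z_t=CX_t+FU_t,$$
and $U_t=0$ for $t<D$. Its *size* is $\|Z\|_{\mathcal W}=\max_i\sum_th(Z_t^\top e_i)$.

Responses can be added. Multiplication by a real scalar sequence $q$ gives a response with drive $q\varphi$ and size at most $\|q\|_1\|Z\|_{\mathcal W}$. If (1) is subjected to the deviation $\varphi w$ and the input $Uw$, its output is $Zw$. For $w$ with values in $\mathcal W$, all entries of this output are bounded by the size.

The first lemma provides a filter that turns slow growth into decay.

**Lemma 6.** Let $0<\rho<1$, $r=\sqrt{1-\rho}$ and $R=1/r$. Let $\chi$ be a real polynomial of degree at most $n$, with $\chi(0)=1$ and no zeros in $|\lambda|\le r$. Then
$$g(\lambda)=(1-\rho)^n\,\frac{\chi(\lambda)}{\chi(r^4\lambda)}$$
is analytic with $|g|\le1$ on $|\lambda|\le R$. Every vector polynomial $Q$ of degree at most $n$ satisfies
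$$\|gQ/\chi\|_{(R)}\le\|Q/\chi\|_{(r)} .$$

*Proof.* The denominator of $g$ has no zeros in $|\lambda|\le R^3$. The polynomial $\tilde\chi(\lambda)=\lambda^n\chi(r^2/\lambda)$ is monic of degree $n$, and its zeros lie in $|\lambda|<r$. Hence $r^nQ/\tilde\chi$ is a power series in $1/\lambda$ that converges for $|\lambda|\ge r$. Its mean square and its maximum modulus on a circle do not increase with the radius.

Since $\chi$ is real,
$$|\tilde\chi(\lambda)|=r^n|\chi(\lambda)|\ \text{ on } |\lambda|=r,\qquad |\tilde\chi(\lambda)|=R^n|\chi(r^4\lambda)|\ \text{ on } |\lambda|=R .$$
Thus $|r^nQ/\tilde\chi|$ equals $|Q/\chi|$ on the inner circle and $|gQ/\chi|$ on the outer one. This proves the inequality. The choice $Q=\chi$ gives $|g|\le1$ on $|\lambda|=R$, and hence inside that circle. ∎

The next lemma extracts a response from one peak. It uses John's theorem [12]: if the unit ball is the ellipsoid of least volume containing $\mathcal W$, then $I/p$ is a convex combination of finitely many matrices $\omega\omega^\top$ with $\omega\in\mathcal W$. After a linear change of coordinates, every $\mathcal W$ thus carries a finitely supported random vector $\omega$ such that
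$$h(c)\le\sqrt p\,|\Omega^{1/2}c|\quad\text{for all } c,\qquad \Omega=\mathbb E[\omega\omega^\top]. \tag{3}$$

**Lemma 7.** Let $\varphi=[\varphi]$, $0<\rho<1$ and $R=(1-\rho)^{-1/2}$. There are a response with drive $\varphi$ and a real rational function $g$ with the following properties:

1. $g(0)=(1-\rho)^n$, and $|g|\le1$ on $|\lambda|\le R$.
2. Every real rational $q$ with $|q|\le|g|$ on $|\lambda|\le R$ satisfies
$$\|qZ\|_{\mathcal W}\le\gamma\left(\|q\|_1\|\varphi\|_1+\sqrt p\,\frac{\|\varphi\|_\infty}{\rho}\right). \tag{4}$$

*Proof.* Fix $s\in\mathcal S$, and apply $\pi$ to deviations that vanish before time $s$. Then $x_s=0$, and the inputs vanish before time $s+D$. Shifting time by $s$ and scaling gives the following fact.

(P) For every $\alpha\ge0$ and every sequence $w$ in $\alpha\mathcal W$, there are inputs with $u_t=0$ for $t<D$ such that (1) satisfies $\|z_t\|_\infty\le\alpha\gamma$ for all $t$.

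*The head.* In (P), $z_{D-1}=\sum_{t=1}^{D-1}CA^{t-1}Ew_{D-1-t}$. Maximizing row $i$ over $w$ yields
$$\sum_{t=1}^{D-1}h\big((CA^{t-1}E)^\top e_i\big)\le\gamma .$$
Every response with drive $\varphi$ therefore satisfies $\|[Z]\|_{\mathcal W}\le\gamma\|\varphi\|_1$. This accounts for the first term in (4).

*A linear continuation.* Every such response has the same matrix $\Xi=X_D=\sum_{t<D}\varphi_tA^{D-1-t}E$. For each value of $\omega$, apply (P) to $w_t=\varphi_t\omega$ and discard the first $D$ steps. This gives a random trajectory with
$$x_0=\Xi\omega,\qquad x_{t+1}=Ax_t+Bu_t,\qquad \|z_t\|_\infty\le\beta:=\gamma\|\varphi\|_\infty .$$
It is bounded by Assumption 1. With $r=1/R$, the matrix
$$M=\begin{bmatrix}M_{xx}&M_{xu}\\M_{ux}&M_{uu}\end{bmatrix}=\mathbb E\sum_{t\ge0}r^{2t}\begin{bmatrix}x_t\\u_t\end{bmatrix}\begin{bmatrix}x_t\\u_t\end{bmatrix}^\top$$
is therefore finite. Put $K=M_{ux}M_{xx}^{+}$, using the pseudoinverse, and $A_K=A+BK$. The Schur complement gives
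$$M\succeq\begin{bmatrix}I\\K\end{bmatrix}M_{xx}\begin{bmatrix}I\\K\end{bmatrix}^\top . \tag{5}$$
Together with the dynamics, this implies
$$M_{xx}=\Xi\Omega\Xi^\top+r^2[A\ B]M[A\ B]^\top\succeq\Xi\Omega\Xi^\top+r^2A_KM_{xx}A_K^\top .$$
By iteration,
$$M_{xx}\succeq\sum_{t\ge0}r^{2t}A_K^t\,\Xi\Omega\Xi^\top(A_K^t)^\top . \tag{6}$$

Define the response by $U_t=KX_t$ for $t\ge D$, and set
$$y^i(\lambda)=\sum_{t\ge0}\Omega^{1/2}Z_{D+t}^\top e_i\,\lambda^t=\Omega^{1/2}\Xi^\top(I-\lambda A_K^\top)^{-1}(C+FK)^\top e_i .$$
From (5) and (6), all rows simultaneously satisfy
$$\|y^i\|_{(r)}^2\le e_i^\top[C\ F]M[C\ F]^\top e_i\le\beta^2/\rho . \tag{7}$$

*The filter.* By (7), the rational functions $y^i$ have no poles in $|\lambda|\le r$. Let $\chi$ be their least common denominator, normalized by $\chi(0)=1$. It divides $\det(I-\lambda A_K)$, and each $\chi y^i$ is a polynomial of degree less than $n$. Take $g$ from Lemma 6. Using (3), (2), $|q|\le|g|$, Lemma 6 and (7) in turn gives
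$$\|q(Z-[Z])\|_{\mathcal W}\le\sqrt p\max_i\|qy^i\|_1\le\sqrt{p/\rho}\,\max_i\|gy^i\|_{(R)}\le\sqrt p\,\beta/\rho .$$
This is the second term in (4). ∎

Filtering changes the drive from $\varphi$ to $q\varphi$, so the remainder $(1-q)\varphi$ still has to be answered. The filters below make successive remainders small in amplitude. By (4), each can then be treated with a smaller $\rho$ at the same price.

**Theorem 8.** If Assumption 1 holds, every AoI trajectory with peak $D$ satisfies
$$\gamma_D\le23\sqrt p\;n\,\ell^2\,\gamma(a),\qquad \ell=3+\lceil\log_2D\rceil .$$

*Proof.* Put $\theta=1/\ell$ and $\mu=2/(2-\theta)$. Bernoulli's inequality gives $\mu^\ell\le2$. For $j=0,\dots,\ell-1$, let
$$\rho_j=\frac{2^{-j-1}}{n\ell},\qquad R_j=(1-\rho_j)^{-1/2}.$$
The radii $R_j$ exceed $1$ and decrease with $j$.

*Construction.* Start with $\varphi^0=1$, where superscripts on sequences are indices. Given $\varphi^j$, apply Lemma 7 to $[\varphi^j]$ and $\rho_j$ to obtain $Z^j$ and $g_j$. Define
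$$b_j=\frac{1-g_j}{1-(1-\theta)g_j},\qquad q_j=1-b_j=\frac{\theta g_j}{1-(1-\theta)g_j},\qquad \varphi^{j+1}=b_j\varphi^j .$$
On $|\lambda|\le R_j$ the denominator has modulus at least $\theta$. Hence $|q_j|\le|g_j|$ there, and (4) applies to $q_j$.

*Estimates for the filters.* The map $\zeta\mapsto(1-\zeta)/(1-(1-\theta)\zeta)$ sends the closed unit disc onto the disc with diameter $[0,\mu]$. On $|\lambda|\le R_j$, it follows that
$$|b_j|\le\mu,\qquad |b_j|^2\le\mu\operatorname{Re}b_j .$$
Moreover, $b_j(0)\le(1-(1-\rho_j)^n)/\theta\le2^{-j-1}$. The mean value property gives
$$\|b_j\|_{(R_j)}^2\le\mu\,2^{-j-1}=\mu n\ell\rho_j . \tag{8}$$

By (2) and (8), $\|q_j\|_1\le1+\sqrt{\mu n\ell}\le2\sqrt{\mu n\ell}$. For $j\ge1$, apply (2) on the circle of radius $R_{j-1}$ and bound $b_0,\dots,b_{j-2}$ by $\mu$. This gives $\|\varphi^j\|_1\le\mu^{j-1}\sqrt{\mu n\ell}$, which also holds for $j=0$. Thus
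$$\|q_j\|_1\|\varphi^j\|_1\le2\mu^jn\ell\le4n\ell . \tag{9}$$

Every coefficient of $\varphi^j$ is bounded by the mean of $|\varphi^j|$ on the unit circle. For $j\ge2$, apply the Cauchy–Schwarz inequality and (8) to the two last factors $b_{j-2}$ and $b_{j-1}$, and bound the others by $\mu$. The result is $\|\varphi^j\|_\infty\le\sqrt2\,\mu^{j-1}2^{-j}$. Also, $\|\varphi^0\|_\infty=1$ and $\|\varphi^1\|_\infty\le\sqrt{\mu/2}$. In all cases,
$$\|\varphi^j\|_\infty\le3\cdot2^{-j},\qquad 0\le j\le\ell . \tag{10}$$

*Summation.* By (4), (9) and (10), the response $\sum_{j<\ell}q_jZ^j$ has size at most $(4+6\sqrt p)n\ell^2\gamma$. Its drive $d=\sum_{j<\ell}q_j[\varphi^j]$ satisfies $\|d\|_1\le4n\ell^2$.

Since $q_j\varphi^j=\varphi^j-\varphi^{j+1}$, the head of the drive telescopes:
$$[d]=1-\varepsilon,\qquad \varepsilon=[\varphi^\ell],\qquad \|\varepsilon\|_1\le3D\,2^{-\ell}\le\tfrac38 .$$
The Neumann series gives $\|(1-\varepsilon)^{-1}\|_1\le8/5$. Multiplying by this inverse produces a response $(X,U,Z)$ with drive $1+\psi$, where $\psi=(d-[d])/(1-\varepsilon)$. It satisfies
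$$[\psi]=0,\qquad \|\psi\|_1\le c:=\tfrac{32}5n\ell^2,\qquad \|Z\|_{\mathcal W}\le\tfrac85(4+6\sqrt p)n\ell^2\gamma .$$

*The controller.* Let $v=\psi w$. Then $v_k\in c\mathcal W$, and $v_k$ depends only on $w_0,\dots,w_{k-D}$. Consequently,
$$u=Uw-c\,\pi(v/c)$$
is a worst-case controller. The input $Uw$ answers the deviation $w+v$ with outputs bounded by $\|Z\|_{\mathcal W}$. The input $c\pi(v/c)$ answers the deviation $v$ with outputs bounded by $c\gamma$. The difference of these two trajectories is the trajectory under $w$ and $u$. Therefore
$$\gamma_D\le\tfrac85(8+6\sqrt p)\,n\ell^2\gamma\le23\sqrt p\,n\ell^2\gamma .\qquad∎$$

A lower bound comes from an unstable scalar plant whose input effort is limited over a sliding window.

**Theorem 9.** For every AoI trajectory, every $n\ge1$ and every $\Lambda\ge2$, there is a plant of order $n$ with scalar $u$ and $w$ that satisfies Assumption 1 and
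$$0<\gamma(a)\le N(n)+\frac n{\Lambda-1},\qquad \gamma_D\ge n\left(1-\frac1\Lambda\right).$$

*Proof.* Take $\mathcal W=[-1,1]$ and
$$\xi_{k+1}=\Lambda\xi_k+\Lambda^{-D}w_k-u_k .$$
Let $n-1$ further states store $u_{k-1},\dots,u_{k-n+1}$. The rows of $z_k$ are $\xi_k$ and all sums $\pm u_k\pm\dots\pm u_{k-n+1}$, so that
$$\|z_k\|_\infty=\max\Big\{|\xi_k|,\ \sum_{j=0}^{n-1}|u_{k-j}|\Big\}.$$

Along $a$, cancel each deviation when it arrives:
$$u_k=\sum_{t:\ \tau(t)=k}\Lambda^{k-t-D}w_t,\qquad\text{which gives}\qquad \xi_k=\sum_{t:\ t<k\le\tau(t)}\Lambda^{k-t-D-1}w_t .$$
Then $|\xi_k|\le1/(\Lambda-1)$. Likewise, $|u_k|\le1/(\Lambda-1)$, with an additional $1$ if $k-D\in\mathcal S$. This proves the upper bound on $\gamma(a)$.

Now take any worst-case controller with finite cost $J$, and let the $w_k$ be independent uniform signs. Boundedness of $\xi$ forces
$$\sum_{k\ge0}\Lambda^{-k}u_k=\sum_{k\ge0}\Lambda^{-k-D}w_k .$$
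Multiply by $w_t$ and take expectations. Since $u_k$ is independent of $w_t$ for $k<t+D$,
$$1=\sum_{j\ge0}\Lambda^{-j}\,\mathbb E[u_{t+D+j}w_t]\le\sum_{j\ge0}\Lambda^{-j}\,\mathbb E|u_{t+D+j}| .$$
Summing over $t=0,\dots,n-1$ gives $n\le J\Lambda/(\Lambda-1)$. Finally, $\gamma(a)>0$ follows from Theorem 8. ∎

Letting $\Lambda\to\infty$ and combining the three theorems gives the following summary.

**Corollary 10.** Let $G_n(a)$ be the supremum of the forecast gain over plants of order $n$ with $p=1$ that satisfy Assumption 1. Then
$$\frac n{N(n)}\le G_n(a)\le\min\Big\{\frac1f,\ 23n\ell^2\Big\},$$
with $1/0=\infty$. In particular:

1. $G_n(a)\to1/f$ as $n\to\infty$, for every trajectory.
2. If the peak occurs once, or at times at least $n$ steps apart, then $n\le G_n(a)\le23n\ell^2$.
3. If the peak recurs exactly every $P$ steps, then $\frac12\min\{n,P\}\le G_n(a)\le23\ell^2\min\{n,P\}$.

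Superposition extends Theorem 8 to a subsystem with several neighbors.

**Corollary 11.** Let Assumption 1 hold with $\mathcal W=\prod_j\mathcal W^j$ and $\mathcal W^j\subset\mathbb R^{p_j}$. Let neighbor $j$ have its own AoI trajectory with peak $D_j$. Replacing every trajectory by the constant delay $D_j$ increases the optimal cost at most by the factor
$$23\,n\sum_j\sqrt{p_j}\,\big(3+\lceil\log_2D_j\rceil\big)^2 .$$

*Proof.* Setting all other deviations to zero gives a problem with the single neighbor $j$ and no larger optimal cost. Apply Theorem 8 to each of these problems and add the resulting controllers. ∎

For network design, this means that the peak ages determine the robustness margin up to the stated factor. Any other schedule that respects the same peak ages achieves that approximation without forecasts.

All constructions above map linear controllers to linear controllers. The results therefore remain true if both classes in Definition 2 are restricted to affine disturbance feedback, the form used in [1].

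Asymmetric constraints can be included at a price. Let the cost be measured by the gauge of a bounded polytope $\mathcal P$ that has the origin in its interior and satisfies $-\mathcal P\subseteq\sigma\mathcal P$. Passing to $\mathcal P\cap-\mathcal P$ shows that the upper bounds hold with an additional factor $\sigma$.

## V. Platoon Example

For a specific plant, the gain can be far below the general bounds. Consider the first two vehicles of [1], cruising at constant nominal speed. In relative coordinates,
$$x_{k+1}=\begin{bmatrix}1&0.3\\0&1\end{bmatrix}x_k+\begin{bmatrix}0.045\\0.3\end{bmatrix}(w_k-u_k),\qquad |w_k|\le1.98,\quad |u_k|\le3 .$$
The first state is the spacing error, and its modulus is limited to $\bar e$. The corridor of [1] corresponds to $\bar e=100$ m around its center. Let $a$ be any trajectory with the peak $D=4$ used there. The following estimates are direct and need no velocity constraint.

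Take a controller of cost $J$, which may be assumed odd. Let $w$ jump from $0$ to $1.98$ at a time in $\mathcal S$. The input is zero for four steps and at most $3J$ afterwards. After $4+m$ steps, the spacing error is at least $0.045\,(1.98(4+m)^2-3Jm^2)$. It is also at most $\bar eJ$. Hence
$$\gamma(a)\ge\frac{0.0891\,(4+m)^2}{\bar e+0.135\,m^2}\qquad\text{for every integer } m\ge0 .$$

For an integer $L\ge1$, consider the worst-case controller
$$u_k=\Big(1+\frac4L\Big)w_{k-4}-\frac4L\,w_{k-4-L}.$$
The impulse response of the spacing error is $0.045\,\lambda(1+\lambda)$ times a triangular sequence of height $4$ and base $4+L$. Its $\ell_1$ norm is $0.18(4+L)$, so
$$\gamma_4\le\max\Big\{0.66\Big(1+\frac8L\Big),\ \frac{0.3564\,(4+L)}{\bar e}\Big\}.$$

The table evaluates these bounds for the original corridor and for a narrow one.

| $\bar e$ | $m$ | $L$ | $\gamma(a)$ at least | $\gamma_4$ at most | gain at most |
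|---|---|---|---|---|---|
| 100 m | 185 | 189 | 0.674 | 0.688 | 1.03 |
| 2.7 m | 5 | 7 | 1.188 | 1.452 | 1.23 |

In the original corridor, no forecast enlarges the tolerable deviations by more than 3%. This is consistent with the 37% reduction of distance reported in [1]. That figure describes one transient, whereas the margin considered here must hold at all times and for all deviations.

## VI. Conclusions

For linear time-invariant plants with symmetric constraints and uncertainty sets, making the worst case rare does not make the worst-case design arbitrarily conservative. With scalar uncertainty and fixed peak age, the largest possible gain from rare peaks grows linearly with the plant order. Without a limit on the order, it equals the reciprocal of the upper frequency of the peak.

It remains open whether the factors $\ell^2$ and $\sqrt p$ in Theorem 8 are necessary, and the constant 23 has not been optimized. The plants of Theorem 9 have exponentially many constraint rows, so the sharp bound for few rows is also open. Average and transient costs are outside the scope of these bounds.
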